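# Local Admissibility in Stochastic Games with Interactive Information Acquisition: A Counterexample and a Short Proof of a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu state that, under a linear independence hypothesis, a stationary profile of a stochastic game with interactive information acquisition is a pipelined perfect Markov Bayesian equilibrium (PPME) exactly when it is locally admissible. We show that this statement is false. The hypothesis holds automatically, and both implications fail in a game with one agent and two states. We correct the conditions and prove the corrected equivalence from one telescoping identity. The result covers discounted games with finitely many agents, states, actions and types, conditionally independent signals, and arbitrary menus of signaling rules. It characterizes two equilibrium notions: one where an agent may change her signaling rule and her policy together, and one where she may change only one of them. The original definition, read literally, also requires a deviation to leave the other agents' policies optimal. Under that reading the conditions for the first notion remain sufficient, but checking equilibrium is coNP-hard.

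## I. Introduction

Agents in a networked system often decide what to observe before they decide what to do. A fleet operator picks a traffic feed and then routes her vehicles according to its reports. The routes affect congestion, and so they affect what every feed is worth to every other operator. An equilibrium test for such a system has to cover both decisions.

In Bayesian persuasion [3], a designer chooses the information that a decision maker receives. Zhang and Zhu [1] let each player of a stochastic game choose her own signaling rule in every period, and they call the resulting solution concept PPME. Their main result [1, Theorem 2] identifies PPME with a system of equations called *local admissibility*. They derive it through a global nonlinear program, a second program for *fixed-point alignment* (see also [2]), and the Lagrangians of a family of local programs.

This approach comes from fully observed stochastic games, whose stationary equilibria are the zero-value solutions of a nonlinear program [4], [5, Theorem 3.8.2]. Prasad and Bhatnagar [6] localized that program under a linear independence hypothesis. Prasad, Prashanth and Bhatnagar [7, Theorem 3] replaced the multipliers by complementarity conditions and removed the hypothesis, while still relying on the nonlinear programming theorem. Their result is the closest predecessor of ours.

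We do not prove [1, Theorem 2] as stated, because it is false (Proposition 1). Local admissibility compares an agent's value across the *types* she may receive, whereas her choice is among *signaling rules*. Once the comparison is made across rules, a necessary and sufficient condition follows with no nonlinear program, multiplier or rank hypothesis (Theorem 1). This holds for joint deviations and for deviations in one stage only. For the literal definition in [1], which restricts deviations by the other agents' incentives, no polynomial-time test exists unless P = NP (Proposition 2).

The method is classical. It is the verification argument of discounted dynamic programming [8], in the form known as the performance difference lemma [9]. Splitting the loss into one gap per decision stage resembles the sequence-form optimality conditions of [10]. Our contribution is the counterexample, the corrected conditions with a direct proof, and the hardness result.

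Section II describes the game and the equilibrium notions. Section III-A examines the original conditions, Section III-B gives the corrected ones, and Section III-C discusses their scope. The proofs are in the Appendix and use no result of [1].

## II. Problem Formulation and Equilibrium

### A. Base Game Model

The set of agents $N$, the state set $S$ and the action sets $A_i$ are finite. Write $A=\prod_iA_i$. A *history* $h\in H=S\times A$ is the state and action profile of the previous period. The current state has distribution $T(\cdot|h)$, and the discount factor is $\delta\in(0,1)$. Agent $i$'s payoff per period is $r_i(s,a)$. It includes her cognition cost, so $r_i=R_i+C_i$ in the notation of [1].

### B. Interactive Information Acquisition

Agent $i$ has a finite type set $\Theta_i$ and a nonempty menu $G_i$. Each $g\in G_i$ indexes a signaling rule $\tau_i(\cdot|s,g)\in\Delta(\Theta_i)$. The menu may be finite or infinite, and it may contain every rule.

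All strategies are stationary. A strategy $\sigma_i=(\beta_i,\pi_i)$ consists of a selection $\beta_i:H\to G_i$ and a policy $\pi_i(\cdot|\theta_i,h)\in\Delta(A_i)$. Period $t$ runs as follows.

1. The state $s_t\sim T(\cdot|h_t)$ is drawn and stays hidden.
2. Each agent privately receives $\theta_{i,t}\sim\tau_i(\cdot|s_t,\beta_i(h_t))$. Types are independent given $s_t$ and $h_t$.
3. The agents independently draw $a_{i,t}\sim\pi_i(\cdot|\theta_{i,t},h_t)$.
4. The pair $h_{t+1}=(s_t,a_t)$ becomes public.

Under rule $g$, the probability of type $\theta_i$ is
$$p_i(\theta_i|h,g)=\sum_sT(s|h)\,\tau_i(\theta_i|s,g).$$

### C. Value Functions

The value of a profile $\sigma=(\beta,\pi)$ is
$$J_i^\sigma(h)=\mathbb E^\sigma\Big[\sum_{t\ge0}\delta^tr_i(s_t,a_t)\,\Big|\,h_0=h\Big].$$
The *interim value* is the same expectation conditioned also on $\theta_{i,0}=\theta_i$, for types of positive probability. We compute it under the joint posterior of $(s,\theta_{-i})$. The recursions [1, (10)–(12)] average over $s$ and $\theta_{-i}$ separately, but the two computations agree in both examples below.

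### D. Pipelined Perfect Markov Bayesian Equilibrium

Call $\pi_i$ *rational* in $\sigma$ if no change of $\pi_i$ alone raises any of agent $i$'s interim values. Write $\pi\in\Pi[\beta]$ if every agent's policy is rational. A deviation $(\beta_i',\pi_i')$ is *profitable* if it raises agent $i$'s value at some history.

**Definition 1.** Let $\pi\in\Pi[\beta]$. The profile $(\beta,\pi)$ is

- a *PPME* if no agent has a profitable deviation;
- a *stagewise PPME* if no agent has a profitable deviation with $\pi_i'=\pi_i$;
- a *constrained PPME* if no agent has a profitable deviation with $(\pi_i',\pi_{-i})\in\Pi[\beta_i',\beta_{-i}]$.

All three notions arise from [1]. The third is [1, Definition 1] read literally, and the second is the condition in [1, Lemma 1].

The first is [1, Definition 1] with rationality required only of the deviator. Indeed, once $\beta_i'$ is fixed, agent $i$ faces a finite discounted Markov decision problem on the pairs $(h,\theta_i)$. Such a problem has a stationary policy that is optimal from every state [8]. That policy is rational and does at least as well as $\pi_i'$.

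Every PPME is both a stagewise and a constrained PPME. With one agent, the first and third notions coincide.

## III. Equilibrium Characterizations

### A. The Original Local Admissibility

Fix a profile and real arrays $J_i(h)$ and $V_i(h,\theta)$. Let $\mu_i(s)$ and $\mu_i(\theta_{-i})$ be the marginals of agent $i$'s posterior given $(h,\theta_i)$. The two gaps used in [1] are
$$\lambda_i^0(h,\theta_i)=J_i(h)-\sum_{s,\theta_{-i}}T(s|h)\,\tau_{-i}(\theta_{-i}|s,\beta_{-i}(h))\,V_i(h,\theta),$$
$$\gamma_i^0(h,\theta_i,a_i)=\sum_{\theta_{-i}}\mu_i(\theta_{-i})\Big(V_i(h,\theta)-\sum_{s,a_{-i}}\mu_i(s)\,\pi_{-i}(a_{-i}|\theta_{-i},h)\big[r_i(s,a)+\delta J_i(s,a)\big]\Big).$$

For given $(i,s,h)$ and $y\in\Theta_i$, abbreviate $\tau_y=\tau_i(y|s,\beta_i(h))$ and $\lambda_y=\lambda_i^0(h,y)$. Fix one type $\hat y$, and take gradients with respect to $J_i(h)$, $V_i(h,\cdot)$ and $\tau_{-i}(\cdot|s,\beta_{-i}(h))$. The multiplier system of [1] is
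$$\begin{gathered}
\sum_y(\tau_y-f_y)\nabla\lambda_y=0,\qquad f_y\lambda_y=0\quad(y\in\Theta_i),\qquad e\,\tau_{\hat y}=0,\\
b_y-e+\lambda_y-\lambda_{\hat y}=0,\qquad b_y\tau_y=0\quad(y\ne\hat y).
\end{gathered}\tag{1}$$

The profile and arrays are *locally admissible in the sense of* [1] if $\pi_i(a_i|\theta_i,h)\gamma_i^0(h,\theta_i,a_i)=0$ everywhere and (1) has a solution $(e,b,f)$ for every $(i,s,h)$. Theorem 2 of [1] asserts that, when the vectors $\nabla\lambda_y$ are linearly independent, a profile is an equilibrium if and only if it is locally admissible together with its values.

**Lemma 1.** *For every profile and all arrays $J,V$, the vectors $\nabla\lambda_y$ are linearly independent. System (1) has a solution if and only if $\tau_y\lambda_y=0$ for every $y$.*

So the original conditions require good news and bad news to have the same value. They also never refer to the rules that the agent has declined. Each of these features breaks one implication.

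Consider one agent with $S=A=\Theta=\{0,1\}$, any $\delta\in(0,1)$, and
$$T(s|h)=\tfrac12,\qquad r(s,a)=s+\mathbf 1\{a=s\}.\tag{2}$$
Take any menu that contains the revealing rule $g^*$, under which $\theta=s$, and the rule $g^\circ$, under which $\theta$ is a fair coin independent of $s$. Let $\bar\pi$ be the policy $a=\theta$.

**Proposition 1.** *In game (2):*

*(i) The profile $(\beta\equiv g^*,\bar\pi)$ is an equilibrium in all three senses of Definition 1. It is not locally admissible in the sense of [1] for any arrays $J,V$.*

*(ii) The profile $(\beta\equiv g^\circ,\bar\pi)$ with its values is locally admissible in the sense of [1], and $\lambda^0=\gamma^0=0$. It is an equilibrium in none of the three senses.*

By (ii), adding the sign constraints $\lambda^0\ge0$ and $\gamma^0\ge0$ does not restore sufficiency. The example extends to any number of agents by adding agents with one action, zero payoff and constant signals.

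### B. Corrected Local Admissibility

Fix a profile $\sigma$ and arbitrary functions $J_i:H\to\mathbb R$. For $g\in G_i$ and $p_i(\theta_i|h,g)>0$, define
$$Q_i(h,g,\theta_i,a_i)=\sum_{s,\theta_{-i},a_{-i}}\frac{T(s|h)\,\tau_i(\theta_i|s,g)}{p_i(\theta_i|h,g)}\Big(\prod_{j\ne i}\tau_j(\theta_j|s,\beta_j(h))\,\pi_j(a_j|\theta_j,h)\Big)\big[r_i(s,a)+\delta J_i(s,a)\big].$$
Set $Q_i=0$ at types of probability zero. Thus $Q_i$ is the expected payoff of $a_i$, with continuation value $J_i$, under the posterior that rule $g$ produces. The *cognition gap* and the *action gap* are
$$\lambda_i(h,g)=J_i(h)-\sum_{\theta_i}p_i(\theta_i|h,g)\max_{a_i}Q_i(h,g,\theta_i,a_i),$$
$$\gamma_i(h,g,\theta_i,a_i)=\max_{a_i'}Q_i(h,g,\theta_i,a_i')-Q_i(h,g,\theta_i,a_i)\ \ge\ 0.$$
The one-period loss from rule $g$ and policy $\pi_i'$ is
$$\ell_i(h,g,\pi_i')=\lambda_i(h,g)+\sum_{\theta_i,a_i}p_i(\theta_i|h,g)\,\pi_i'(a_i|\theta_i,h)\,\gamma_i(h,g,\theta_i,a_i).\tag{3}$$

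**Lemma 2.** *Let $\sigma'$ be obtained from $\sigma$ by giving agent $i$ any strategy $(\beta_i',\pi_i')$. Then*
$$J_i(h)-J_i^{\sigma'}(h)=\mathbb E^{\sigma'}\Big[\sum_{t\ge0}\delta^t\,\ell_i\big(h_t,\beta_i'(h_t),\pi_i'\big)\,\Big|\,h_0=h\Big].\tag{4}$$

**Definition 2.** The *corrected local admissibility conditions* are the following, imposed for all $i,h,\theta_i,a_i$ and all $g\in G_i$:
$$\lambda_i(h,\beta_i(h))=0,\qquad\pi_i(a_i|\theta_i,h)\,\gamma_i(h,\beta_i(h),\theta_i,a_i)=0,\tag{LA1}$$
$$\lambda_i(h,g)\ge0.\tag{LA2}$$
Their *stagewise* version replaces (LA2) by
$$\ell_i(h,g,\pi_i)\ge0.\tag{LA3}$$

**Theorem 1.** *In any game of Section II, let $\sigma$ be a stationary profile and let $J=(J_i)_{i\in N}$ be arbitrary.*

*(a) $\sigma$ is a PPME with $J^\sigma=J$ if and only if (LA1) and (LA2) hold.*

*(b) $\sigma$ is a stagewise PPME with $J^\sigma=J$ if and only if (LA1) and (LA3) hold.*

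### C. Discussion

The argument of [1] breaks before the multipliers appear. Its Proposition 1 uses the inequality $\lambda_i^0\ge0$ to express that the signaling rule is optimal. This evaluates a change of rule while keeping the old posterior attached to each type. The equilibrium in our Proposition 1(i) has $\lambda^0(h,1)=-\tfrac12$ at its true values.

The two parts of Theorem 1 are different, contrary to [1, Lemma 1]. In game (2), the rule $g^\circ$ with the constant action $0$ is a stagewise PPME, since neither change helps alone. The joint deviation to $(g^*,\bar\pi)$ is rational and profitable.

When the menu contains every rule, part (b) recovers the form of the original condition. Put
$$v_i(h,s,\theta_i)=\sum_{\theta_{-i},a}\tau_{-i}(\theta_{-i}|s,\beta_{-i}(h))\,\pi(a|\theta,h)\big[r_i(s,a)+\delta J_i(s,a)\big].$$
Then $\ell_i(h,g,\pi_i)=J_i(h)-\sum_{s,\theta_i}T(s|h)\tau_i(\theta_i|s,g)v_i(h,s,\theta_i)$. Given (LA1), condition (LA3) says that $\beta_i(h)$ maximizes this sum over all rules. That is,
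$$\tau_i(\theta_i|s,\beta_i(h))\Big[\max_yv_i(h,s,y)-v_i(h,s,\theta_i)\Big]=0\qquad\text{whenever }T(s|h)>0.$$
This is the complementarity of Lemma 1, with types compared at a fixed state.

For finite menus and explicitly listed rational data, Theorem 1 gives a polynomial-time test: solve the linear equations for $J^\sigma$ and evaluate the gaps. For constrained PPME, (LA1) and (LA2) are sufficient, and they are necessary when there is one agent. With two agents, no polynomial-time test is both necessary and sufficient unless P = NP.

**Proposition 2.** *Deciding whether a given stationary profile is a constrained PPME is coNP-hard, for rational data written in binary. This holds already with $\delta=\frac12$ and two agents, each having two actions, two types and two cognition choices.*

## Appendix

### A. Proof of Lemma 1

Add a constant $c$ to $V_i(h,y,\theta_{-i})$ for one $y$ and all $\theta_{-i}$. This lowers $\lambda_y$ by $c$ and leaves every other $\lambda_{y'}$ unchanged. Hence the gradients are linearly independent.

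The first equation of (1) therefore forces $f=\tau$, and the second gives $\tau_y\lambda_y=0$. Conversely, if these products vanish, then $f_y=\tau_y$, $b_y=-\lambda_y$ and $e=-\lambda_{\hat y}$ solve (1). This substitution is taken from [1] and [7, Lemma 3]. ∎

### B. Proof of Proposition 1

(i) The law of the states does not depend on play, and the profile earns the largest possible payoff $s+1$ in every state $s$. So $\bar\pi$ is rational and no deviation is profitable.

Suppose that some $J,V$ make the profile locally admissible. Lemma 1 with $s=\theta$ gives $J(h)=V(h,\theta)$. The condition $\bar\pi\gamma^0=0$ gives $V(h,\theta)=\theta+1+\delta J(\theta,\theta)$. Hence
$$J(h)=\theta+1+\delta J(\theta,\theta)\qquad\text{for all }h\text{ and both }\theta.$$
The right side does not depend on $h$, so $J$ is a constant $c$. Then $c=1+\delta c=2+\delta c$, which is impossible.

(ii) Under $g^\circ$ the posterior is uniform, so either action has expected payoff $1$ at either type. Thus $J=V=1/(1-\delta)$ and $\lambda^0=\gamma^0=0$. By Lemma 1 the profile is locally admissible.

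Now switch to $g^*$ and keep $\bar\pi$. The policy is rational by (i), so all three notions allow this deviation. It raises the value to $\frac32/(1-\delta)$. ∎

### C. Proof of Lemma 2

The maxima cancel in (3), so
$$\ell_i(h,\beta_i'(h),\pi_i')=J_i(h)-\mathbb E^{\sigma'}\big[r_i(s_t,a_t)+\delta J_i(h_{t+1})\,\big|\,h_t=h\big].\tag{5}$$
Evaluate this at $h_t$, multiply by $\delta^t$, take expectations and sum over $t$. The terms containing $J_i$ telescope, because $J_i$ is bounded and $\delta<1$. ∎

### D. Proof of Theorem 1

*Conditions ⟹ equilibrium.* By (LA1), $\ell_i(h,\beta_i(h),\pi_i)=0$ for all $h$. So (4) with $\sigma'=\sigma$ gives $J=J^\sigma$. Since $\gamma_i\ge0$, every term of (4) is nonnegative

- for every deviation, under (LA2);
- for every deviation that keeps $\pi_i$, under (LA3);
- for every deviation that keeps $\beta_i$, under (LA1).

None of these deviations is therefore profitable.

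It remains to check rationality. By the last case, a change of $\pi_i$ alone leaves continuation values at most $J_i$. The resulting interim value at $(h,\theta_i)$ is then at most $\max_{a_i}Q_i(h,\beta_i(h),\theta_i,a_i)$. The policy $\pi_i$ attains this bound because $\pi_i\gamma_i=0$.

*Equilibrium ⟹ conditions.* Let $J=J^\sigma$. Conditioning on the first period and using (5) gives
$$\ell_i(h,\beta_i(h),\pi_i)=0\qquad\text{for all }h.\tag{6}$$
Fix $h$. Let agent $i$ use a rule $g$ and a policy $\pi_i'$ whenever the history is $h$, and follow $\sigma_i$ otherwise. By (4) and (6),
$$J_i(h)-J_i^{\sigma'}(h)=\ell_i(h,g,\pi_i')\;\mathbb E^{\sigma'}\Big[\sum_{t\ge0}\delta^t\mathbf 1\{h_t=h\}\,\Big|\,h_0=h\Big].$$
The expectation is at least $1$. Hence $\ell_i(h,g,\pi_i')\ge0$ whenever this deviation is not profitable.

Taking $\pi_i'=\pi_i$ gives (LA3). Next let $\pi_i'$ play a maximizer of $Q_i(h,g,\theta_i,\cdot)$ at each type, so that $\ell_i(h,g,\pi_i')=\lambda_i(h,g)$. In case (a) this gives (LA2). In both cases it gives $\lambda_i(h,\beta_i(h))\ge0$, because averaging rationality over types shows that no change of $\pi_i$ alone is profitable.

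By (3), the left side of (6) is now a sum of nonnegative terms, so each term is zero. Since $\gamma_i=0$ at types of probability zero, this is (LA1). ∎

### E. Proof of Proposition 2

Given integers $w_1,\dots,w_m$, it is NP-complete to decide whether some nonempty $K\subseteq\{1,\dots,m\}$ has $\sum_{k\in K}w_k=0$. This is SUBSET SUM [11] with the negated target appended to the list.

Let $A_i=\Theta_i=G_i=\{0,1\}$ for $i=1,2$. The states are $\mathsf{start}$, $\mathsf{end}$, the indices $k\in\{1,\dots,m\}$, and the pairs $(k,x)$ with $x\in\{0,1\}$. The transitions are as follows.

- After a history $(\mathsf{start},a)$, the state is a uniformly random index $k$.
- After $h^k=(k,(0,0))$, the state is $(k,0)$ with probability $\frac23$ and $(k,1)$ with probability $\frac13$.
- After any other history, the state is $\mathsf{end}$.

At $(k,x)$ the payoffs are $r_1=\mathbf 1\{a_1=x\}$ and $r_2=w_ka_1$. All other payoffs are zero. Agent 1's rule $1$ reports $x$ at $(k,x)$ and $0$ elsewhere. Every other rule always reports $0$.

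Consider the profile in which both agents select rule $0$, agent 1 always plays $0$, and agent 2 always tosses a fair coin. Agent 2 earns zero whatever he does, so his policy is rational and he has no profitable deviation.

Let agent 1 use any selection $\beta_1'$, and put $K=\{k:\beta_1'(h^k)=1\}$. Her policy is rational exactly when she plays

- $x$ at $h^k$ for $k\in K$;
- $0$ at $h^k$ for $k\notin K$;
- $0$ at the histories $(\mathsf{start},a)$, where only this action leads to a positive payoff.

The case $K=\emptyset$ shows that the given profile has $\pi\in\Pi[\beta]$. Her value at $h^k$ is $1$ for $k\in K$ and $\frac23$ otherwise. So a rational deviation is profitable exactly when $K\ne\emptyset$.

After such a deviation, agent 2's action affects his payoff only at the histories $(\mathsf{start},a)$. There, action $0$ is worth $\frac{\delta}{3m}\sum_{k\in K}w_k$ and action $1$ is worth $0$. His fair coin remains rational exactly when $\sum_{k\in K}w_k=0$.

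Hence the profile is a constrained PPME if and only if no nonempty subset has sum zero. The game has $3m+2$ states and can be built in polynomial time. ∎
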